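# Repeated Games against Adversaries Who Cheat on Their Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy and Warmuth showed that a random playout gives the minimax loss $V$ against an adversary with a monotone budget. We determine how far this guarantee extends when the budget is correct only up to $k$ edits of the adversary's sequence. For every monotone budget and every diagonal loss matrix with diagonal entries in $(0,1]$, allowing $k$ deletions raises the value to at most $(\sqrt V+\sqrt k)^2+1$. Allowing $k\le V$ insertions lowers it to no less than $(\sqrt V-\sqrt k)^2$. We give a budget for which the two new values are the expected largest and smallest eigenvalues of a Wishart matrix. With the number of actions allowed to grow, it matches both bounds up to $o(\sqrt{kV})$ as $\min(k,V)\to\infty$.

## 1 Introduction

What is a promise about the adversary worth if he keeps it only approximately? The experts setting has a familiar answer. If one of $n$ experts never errs, a learner can hold his loss to about $\ln n$. If this is true only after $k$ rounds are disregarded, the Hedge algorithm of Freund and Schapire [11] still guarantees a loss of at most
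$$\ln n+k+\sqrt{2k\ln n}.$$
The learner pays once for the original game and once for each exception, and the only further charge is a cross term.

Abernethy and Warmuth [1], extending their work with Yellin [2], replaced the good expert by an arbitrary monotone *budget*. For diagonal loss matrices they proved that the minimax loss $V$ is proportional to the expected length of a random playout. Their theorem also covers a budget with $k$ exceptions, but it describes the new value by a different random walk and does not compare the two. Restarting their strategy after each violation gives only $(k+1)V$. The Hedge bound suggests that $V+k+\sqrt{2kV}$ might hold for every budget.

In the present paper we show that this guess is false, and that it becomes true when $\sqrt2$ is replaced by $2$. Our strategies use a *backward playout*, in which the random future is written starting from its last outcome. Monotonicity then lets us compare probabilities by making small changes to the playout, with no other knowledge of the budget.

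Tolerating $k$ exceptions has a long history in online classification [7, 4, 5]. The closest result we know is that of Filmus et al. [10], who build on Alon et al. [3]. They show that the optimal randomized mistake bound for a class of Littlestone dimension $d$ is $k+\Theta(\sqrt{kd}+d)$. Their adversary also chooses instances, and our budgets may depend on the order of play, so neither result contains the other. In our setting we obtain the leading constant at every ratio $k/V$. There are three results, all for diagonal losses of size at most one.

**Adversaries who overspend.** For every budget, a strategy tuned to $k$ loses at most $(\sqrt V+\sqrt k)^2$ on any sequence that $k$ deletions would bring within the budget.

**Adversaries who underspend.** When the player collects gains, the adversary cheats by stopping early. For every budget and $k\le V$, a strategy tuned to $k$ gains at least $(\sqrt V-\sqrt k)^2$ on any sequence that $k$ insertions would take over the budget.

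**One example for both bounds.** Forbid the adversary to play $1,2,\dots,d$ as a subsequence. The playouts of the edited games turn out to be two exactly solvable models, studied by Rost [15], Johansson [12] and Draief et al. [8]. This example shows that neither constant can be improved. Our general bounds show in turn that these two models are asymptotically extremal among all monotone budgets.

## 2 Preliminaries

**Notation:** Elements of $[n]=\{1,\dots,n\}$ are *letters*, and $[n]^*$ is the set of finite *words*. The empty word is $\emptyset$, and $|\rho|$ is the length of $\rho$. Subsequences need not be consecutive. Unless stated otherwise, $M=\operatorname{diag}(c_1,\dots,c_n)$ with $0<c_i\le1$. Put
$$r_i=1/c_i,\qquad R=\sum_i r_i,\qquad q_i=r_i/R,\qquad q(i_1\dots i_t)=q_{i_1}\cdots q_{i_t}.$$

### 2.1 The Setting: Budgets and Edits

A *budget* is a nonempty proper subset $B\subset[n]^*$ that is closed under taking subsequences. Its words are *legal*. In the language of [1], $B$ is a sublevel set of a monotonic cost function. We reserve $k$ for the number of edits.

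A strategy assigns a distribution $\mathbf w(\rho)$ on $[n]$ to each history $\rho$. Its loss on a word is
$$\operatorname{Loss}(i_1\dots i_T)=\sum_{t=1}^T c_{i_t}\,w_{i_t}(i_1\dots i_{t-1}).$$
The game ends with the first round that makes the history illegal, and that round is paid for. Let $V(B)$ be the minimax loss. We abbreviate it to $V$ when $B$ is understood.

A *playout* draws independent letters from $\mathbf q$ until the word is illegal. Its length $\tau$ has finite mean, because it ends by the time a fixed illegal word has appeared as a subsequence.

**Lemma 2.1** (Theorem 4.1 of [1]). *For every budget,*
$$V(B)=\frac{\mathbb E\tau}{R}=\frac1R\sum_{\rho\in B}q(\rho).\tag{1}$$

Each round of a playout costs $\sum_iq_ic_iw_i=1/R$ in expectation, whatever the player does. Hence **every** strategy has expected loss exactly $V(B)$ on a playout.

Let $\operatorname{del}(\rho)$ be the least number of deletions that make $\rho$ legal. Let $\operatorname{ins}(\rho)$ be the least number of insertions that make it illegal. The edited budgets are
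$$B^{+k}=\{\rho:\operatorname{del}(\rho)\le k\},\qquad B^{-k}=\{\rho:\operatorname{ins}(\rho)>k\}.$$
Both sets are closed under subsequences. The first is proper, since it excludes $k+1$ consecutive copies of an illegal word. The second may be empty, and we give the empty set the value $0$.

## 3 The Algorithms

Fix $\theta>0$. Both algorithms draw a *tape* $s_1,s_2,\dots$ of independent symbols from $[n]\cup\{\star\}$, with probabilities
$$p(i)=\frac{r_i}{R+\theta},\qquad p(\star)=\frac{\theta}{R+\theta}.$$
Let $\sigma_t=s_ts_{t-1}\dots s_1$, and let $N_t$ be the number of stars in $\sigma_t$. Note the reversal: in the word $\rho\sigma_t$, each new symbol enters immediately after the history $\rho$.

The first algorithm treats a star as a credit for one deletion. Let $D_\rho(\sigma)$ be the least number of letters that must be deleted **from $\rho$** to make $\rho\sigma$ legal, with the stars of $\sigma$ ignored. If this is impossible, let $D_\rho(\sigma)=\infty$.

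---

**Algorithm 1** Strategy against an adversary who overspends

Input: history $\rho$
Sample: a tape, and set $Z_t=N_t-D_\rho(\sigma_t)$ for $t\ge0$
Let: $\ell$ be the last maximizer of $Z$
Play: $s_{\ell+1}$

---

The score $Z_0$ is finite, and $Z_t=-\infty$ once the letters of $\sigma_t$ form an illegal word. So $\ell$ exists almost surely. A star raises the score, so $s_{\ell+1}$ is a letter.

The second algorithm treats a star as a wildcard. A *filling* of $\sigma$ replaces each star by some letter. Let $I_\rho(\sigma)$ be the least number of letters that must be inserted **into $\rho$**, possibly at its ends, to make $\rho\sigma'$ illegal for some filling $\sigma'$ of $\sigma$. This number is always finite.

---

**Algorithm 2** Strategy against an adversary who underspends

Input: history $\rho$
Sample: a tape, and set $Y_t=N_t+I_\rho(\sigma_t)$ for $t\ge0$
Let: $t$ be the first minimizer of $Y$
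Play: $s_t$ if $t\ge1$ and $s_t$ is a letter, and the letter $1$ otherwise

---

In both cases $\mathbf w(\rho)$ is the distribution of the letter played. Optimizing a randomly perturbed score is in the spirit of Follow the Perturbed Leader [13]. The two uses of stars were suggested by the stationary distributions of queues and stores in tandem [6, 8], although the analysis needs no queueing theory.

## 4 The Square-Root Law

We begin with Algorithm 1, and use the potential $\Psi(\rho)=\mathbb E\max_t Z_t$.

**Lemma 4.1.** *For every history $\rho$ and letter $i$, Algorithm 1 satisfies*
$$\Psi(\rho)-\Psi(\rho i)\ \ge\ \frac{\theta}{\theta+r_i}\,w_i(\rho).$$

*Proof.* Since $B$ is closed under subsequences, inserting symbols into $\sigma$ cannot decrease $D_\rho(\sigma)$. The last letter of $\rho i$ is either deleted or kept, so
$$D_{\rho i}(\sigma)=\min\{D_\rho(\sigma)+1,\ D_\rho(i\sigma)\}.$$
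Call $\sigma$ *critical* if $D_\rho(i\sigma)>D_\rho(\sigma)$. Passing from $\rho$ to $\rho i$ lowers $Z_t$ by one when $\sigma_t$ is critical, and leaves it unchanged otherwise. Finite scores are integers, so
$$\Psi(\rho)-\Psi(\rho i)=\Pr(G),\qquad G=\{\sigma_t\text{ is critical at every maximizer }t\text{ of }Z\}.$$

Take a tape on which the algorithm plays $i$. Write it as $x\,i\,y$, where $x=s_1\dots s_\ell$, and let $\mu=Z_\ell$ be its maximum score. The word $\sigma_\ell$ is critical because $Z_{\ell+1}<Z_\ell$. For any finite word $\eta$ over $[n]\setminus\{i\}$, form the new tape
$$x\ \star\ \eta\ i\ y.$$
Its scores behave as follows.

1. Along $x$ they are unchanged, and so are at most $\mu$.
2. At the new star the score is $\mu+1$, and along $\eta$ it does not increase.
3. From the displayed $i$ onward they are at most $\mu$. Indeed, the corresponding old scores were at most $\mu-1$, there is one extra star, and $D_\rho$ has not decreased.

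The new maximum is therefore $\mu+1$. It is first attained at the new star, and it is attained only within the block $\star\,\eta$. If $\sigma'$ is the reversed prefix at a new maximizer, then $\sigma'$ contains $\sigma_\ell$ and $D_\rho(\sigma')=D_\rho(\sigma_\ell)$. Consequently
$$D_\rho(i\sigma')\ge D_\rho(i\sigma_\ell)>D_\rho(\sigma_\ell)=D_\rho(\sigma'),$$
and the new tape lies in $G$.

We can recover $\ell$ and $\eta$ from the new tape. The inserted star is at the first maximizer, and $\eta$ runs from there to the next $i$. Different pairs $(\ell,\eta)$ thus give disjoint sets of tapes. For a fixed pair, the insertion multiplies probabilities by $p(\star)p(\eta)$, where $p(\eta)$ is the product of the probabilities of its letters. Summing over all pairs gives
$$\Pr(G)\ge w_i(\rho)\,\frac{\theta}{R+\theta}\sum_{j\ge0}\Big(\frac{R-r_i}{R+\theta}\Big)^j=w_i(\rho)\,\frac{\theta}{\theta+r_i}.\qquad\square$$

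**Theorem 4.1.** *For every budget and every word $\rho$, Algorithm 1 satisfies*
$$\operatorname{Loss}(\rho)\le(1+\theta)V+\Big(1+\frac1\theta\Big)\operatorname{del}(\rho).$$

*Proof.* By Lemma 4.1, a round with outcome $i$ costs at most $c_i+1/\theta\le1+1/\theta$ times the decrease in $\Psi$. Thus
$$\operatorname{Loss}(\rho)\le(1+1/\theta)\big(\Psi(\emptyset)-\Psi(\rho)\big).$$
Taking $t=0$ in the maximum gives $\Psi(\rho)\ge-\operatorname{del}(\rho)$.

For the empty history, the maximum score is the number of stars drawn before the letters of $\sigma_t$ become illegal. Reversal preserves the distribution of a random word of fixed length, so the number of letters drawn has the distribution of $\tau$. Each letter is preceded by a run of stars of mean length $\theta/R$, independently of the letters. Hence $\Psi(\emptyset)=\theta\,\mathbb E\tau/R=\theta V$. $\square$

For Algorithm 2 we use the potential $\Lambda(\rho)=\mathbb E\min_tY_t$. We first record that insertions at the end of the history can always be replaced by stars.

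Let $f$ be a function of starred words with values in $\{0,1,\dots,\infty\}$. Suppose that $f$ does not increase when a symbol is inserted or when a letter is changed to a star. Then, almost surely,
$$\min_{t\ge0,\ \eta\in[n]^*}\{N_t+|\eta|+f(\eta\sigma_t)\}=\min_{t\ge0}\{N_t+f(\sigma_t)\}.\tag{2}$$
To see this, advance from $t$ to the time $t'$ at which $|\eta|$ further stars have appeared. Then $N_{t'}=N_t+|\eta|$ and $f(\sigma_{t'})\le f(\eta\sigma_t)$. The other inequality follows by taking $\eta=\emptyset$.

**Lemma 4.2.** *For every history $\rho$ and letter $i$, Algorithm 2 satisfies*
$$\Lambda(\rho)-\Lambda(\rho i)\le\theta\,c_iw_i(\rho).$$

*Proof.* Separating the insertions made after the final $i$ gives
$$I_{\rho i}(\sigma)=\min_\eta\{|\eta|+I_\rho(i\eta\sigma)\}.$$
Put $Y'_t=N_t+I_\rho(i\sigma_t)$. Applying (2) to $f(\sigma)=I_\rho(i\sigma)$ shows that $\Lambda(\rho i)=\mathbb E\min_tY'_t$. We have $Y'_t\le Y_t$ by monotonicity. We also have $Y'_t\ge Y_t-1$, because $i$ can be inserted at the end of $\rho$. Hence
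$$\Lambda(\rho)-\Lambda(\rho i)=\Pr(H),\qquad H=\{\min Y'=\min Y-1\}.$$

Take a tape in $H$ and let $\mu=\min Y$. Let $\ell$ be the last minimizer of $Y'$, which exists since $N_t\to\infty$. A letter cannot increase $Y'$, so $s_{\ell+1}=\star$. Replace this star by $i$, and consider the scores $Y$ of the new tape.

1. Up to time $\ell$ they are unchanged, and so are at least $\mu$.
2. At time $\ell+1$ the score is $Y'_\ell=\mu-1$.
3. Afterwards they are at least $\mu-1$, since there is one star fewer and $I_\rho$ has not decreased.

The first minimizer of the new tape is therefore $\ell+1$, and the algorithm plays $i$. In particular, different values of $\ell$ give disjoint sets of new tapes. The replacement multiplies probabilities by $r_i/\theta$, so $w_i(\rho)\ge(r_i/\theta)\Pr(H)$. $\square$

**Lemma 4.3.** $\Lambda(\emptyset)\ge\theta V/(1+\theta)$.

*Proof.* Let $\kappa$ be the first time at which some filling of $\sigma_t$ is illegal. It has finite mean. Apply (2) with $f=0$ on words that have an illegal filling and $f=\infty$ elsewhere. Together with Wald's identity, this gives
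$$\Lambda(\emptyset)=\mathbb EN_\kappa=\frac{\theta\,\mathbb E\kappa}{R+\theta}.$$

For a starred word $\sigma$, define
$$B_\sigma=\{\rho:\rho\sigma'\in B\text{ for every filling }\sigma'\text{ of }\sigma\},\qquad U(\sigma)=\frac1R\sum_{\rho\in B_\sigma}q(\rho).$$
Then $U(\sigma_0)=V$ and $U(\sigma_\kappa)=0$. Suppose $\sigma=\sigma_t$ with $t<\kappa$, so that $B_\sigma$ contains the empty word. Grouping its other words by their last letter gives
$$\sum_ir_i\big(U(\sigma)-U(i\sigma)\big)=1.$$
This is the recurrence of [1, Lemma 4.1], read from the other end of the word. Each $B_{i\sigma}$ is contained in $B_\sigma$, and $B_{\star\sigma}=\bigcap_iB_{i\sigma}$. The union bound and $r_i\ge1$ therefore give
$$0\le U(\sigma)-U(\star\sigma)\le\sum_i\big(U(\sigma)-U(i\sigma)\big)\le1.\tag{3}$$
So each step up to time $\kappa$ decreases $U$ by at most $(1+\theta)/(R+\theta)$ in conditional expectation. Summing these decreases yields $V\le(1+\theta)\,\mathbb E\kappa/(R+\theta)$, which proves the lemma. $\square$

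In the next theorem, $\operatorname{Loss}$ should be read as the player's gain.

**Theorem 4.2.** *For every budget and every word $\rho$, Algorithm 2 satisfies*
$$\operatorname{Loss}(\rho)\ge\frac{V}{1+\theta}-\frac{\operatorname{ins}(\rho)}{\theta}.$$

*Proof.* Summing Lemma 4.2 along $\rho$ gives $\theta\operatorname{Loss}(\rho)\ge\Lambda(\emptyset)-\Lambda(\rho)$. Now use Lemma 4.3 and $\Lambda(\rho)\le Y_0=\operatorname{ins}(\rho)$. $\square$

**Theorem 4.3.** *Let $M$ be diagonal with diagonal entries in $(0,1]$, and let $B$ be a budget of value $V$. For every integer $k\ge0$,*
$$V(B^{+k})\le(\sqrt V+\sqrt k)^2+1,$$
*and if $k\le V$, then*
$$V(B^{-k})\ge(\sqrt V-\sqrt k)^2.$$

*Proof.* The case $k=0$ is immediate, so let $k\ge1$. With $\theta=\sqrt{k/V}$, Theorem 4.1 bounds the loss on every word of $B^{+k}$ by $(\sqrt V+\sqrt k)^2$. The round that ends the game adds at most one.

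The second claim is trivial for $k=V$. For $k<V$, take $\theta=\sqrt k/(\sqrt V-\sqrt k)$. Theorem 4.2 gives $\operatorname{Loss}(\rho)\ge(\sqrt V-\sqrt k)^2>0$ for every $\rho\notin B^{-k}$. In particular $B^{-k}$ contains the empty word, so it is a budget. The inequality holds on every playout of $B^{-k}$, and the expected loss on such a playout is $V(B^{-k})$. $\square$

### 4.1 Extensions

First, Theorem 4.3 covers all the matrices treated in [1]. Suppose $M^{-1}$ exists and is nonnegative, and put $c_i=1/(M^{-1}\mathbf 1)_i$. The matrix $\operatorname{diag}(c_1,\dots,c_n)M^{-1}$ is stochastic. As observed in [1], it converts any strategy for the diagonal game into a strategy for $M$ with the same losses. Since $M\mathbf q=\mathbf 1/R$, the two games have the same value. Rescaling by $c=\max_ic_i$ gives
$$V(B^{+k})\le(\sqrt V+\sqrt{ck})^2+c,\qquad V(B^{-k})\ge(\sqrt V-\sqrt{ck})^2,$$
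where the second inequality requires $ck\le V$.

Second, other kinds of edits add no power. If two words differ by $k$ insertions, deletions and substitutions, they have a common subsequence that omits at most $k$ letters of each. Thus $\operatorname{del}(\rho)$ is the full edit distance from $\rho$ to $B$, and $\operatorname{ins}(\rho)$ is its edit distance to the complement of $B$.

Third, Algorithm 1 is easy to run when $B$ is given by a deterministic automaton with $s$ states. For each state, store the fewest deletions from $\rho$ needed to reach it. While reading the tape, maintain the set of states from which the letters of $\sigma_t$ are accepted. Each update takes $O(s)$ operations, and the expected number of tape symbols per round is $(R+\theta)V$. We make no efficiency claim for budgets given only by a membership oracle.

Fourth, the cross term for insertions can arise only when order matters. If $B$ is invariant under permuting the rounds, then $B^{-k}=B_\sigma$, where $\sigma$ consists of $k$ stars. Inequality (3) then gives $V(B^{-k})\ge V-k$.

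## 5 The Increasing-Pattern Budget

Let $M$ be the identity matrix and let $n\ge d$. Define $P_d$ to be the set of words that do not contain $1\,2\cdots d$ as a subsequence.

It is convenient to run playouts in continuous time, with the letters arriving by independent Poisson processes of rate one. By (1), the value of a budget is then the expected time at which the word becomes illegal. Completing the pattern takes $d$ waiting times of mean one, so $V(P_d)=d$.

Let $\xi(j,m)$ be independent exponential variables of mean one. Define two arrays by
$$T(j,m)=\max\{T(j-1,m),\,T(j,m-1)\}+\xi(j,m)\qquad(j,m\ge1),\tag{4}$$
$$S(j,m)=\min\{S(j-1,m-1),\,S(j,m-1)+\xi(j,m)\}\qquad(j\ge0,\ m\ge1).\tag{5}$$
The boundary values are $T(0,m)=T(j,0)=S(j,0)=0$ and $S(-1,m)=\infty$, for $j,m\ge0$.

**Lemma 5.1.** $V(P_d^{+k})=\mathbb E\,T(k+1,d)$ *and* $V(P_d^{-k})=\mathbb E\,S(k,d)$.

*Proof.* Let $F_m$ be the number of deletions needed for the current word to avoid $1\cdots m$, and put $F_0=\infty$. Only an arrival of the letter $m$ can change $F_m$. We must either delete that arrival or make the preceding word avoid $1\cdots(m-1)$, so the update is
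$$F_m\leftarrow\min\{F_m+1,F_{m-1}\}.$$
Thus $F_m$ reaches $j$ at the first arrival of $m$ after both $F_m\ge j-1$ and $F_{m-1}\ge j$ hold. Condition on all arrivals of smaller letters. By the strong Markov property, the successive waits for $m$ are independent exponentials. The hitting times therefore have the law given by (4). The word leaves $P_d^{+k}$ when $F_d$ reaches $k+1$.

Next let $\widetilde S(j,m)$ be the first time at which $j$ insertions suffice to produce $1\cdots m$. The final letter $m$ is either inserted or is an actual arrival. So $\widetilde S(j,m)$ is the earlier of $\widetilde S(j-1,m-1)$ and the first arrival of $m$ after $\widetilde S(j,m-1)$. Given the arrivals of smaller letters, the intervals
$$\big(\widetilde S(j,m-1),\ \widetilde S(j-1,m-1)\big],\qquad j\ge0,$$
are fixed and disjoint. The arrivals of $m$ in these intervals are independent, so $\widetilde S$ has the law given by (5). The word leaves $P_d^{-k}$ at time $\widetilde S(k,d)$. $\square$

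Put $a=\min(k+1,d)$ and $b=\max(k+1,d)$. Let $\lambda_1\ge\dots\ge\lambda_a$ be the eigenvalues of the Wishart matrix $XX^*$, where $X$ is an $a\times b$ matrix of independent standard complex Gaussians. Their joint density is proportional to
$$\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\lambda_i^{b-a}e^{-\lambda_i}.$$
We need the following known facts.

**Lemma 5.2** ([12], [8], [9]).

1. *$T(k+1,d)$ has the distribution of $\lambda_1$.*
2. *If $k<d$, then $S(k,d)$ has the distribution of $\lambda_a$.*
3. *The $\lambda_i$ are distributed as the eigenvalues of $LL^\top$, where $L$ is $a\times a$ and lower bidiagonal with independent nonnegative entries. Here $L_{jj}^2$ and $L_{j+1,j}^2$ are Gamma variables of scale one and shapes $b-j+1$ and $a-j$, respectively.*

Part 1 is Proposition 1.4 of Johansson [12]. Part 3 is the Laguerre model of Dumitriu and Edelman [9] with $\beta=2$. Part 2 is the exponential case of the theorem on stores in tandem of Draief et al. [8].¹

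**Theorem 5.1.** *Let $M$ be the identity, $n\ge d\ge1$, $k\ge0$, and $\varepsilon=16\min(k+1,d)^{-2/3}$. The budget $P_d$ has value $d$, and*
$$V(P_d^{+k})=\mathbb E\lambda_1\ \ge\ d+(k+1)+(2-\varepsilon)\sqrt{(k+1)d}.$$
*If $k<d$, then also*
$$V(P_d^{-k})=\mathbb E\lambda_a\ \le\ d+(k+1)-(2-\varepsilon)\sqrt{(k+1)d}.$$

*Proof.* The equalities follow from Lemmas 5.1 and 5.2. For the inequalities we use test vectors in the bidiagonal model, a standard method (see [14]). If $a=1$, the only eigenvalue has mean $b$, and both claims hold. So let $a\ge2$ and $m=\lfloor a^{1/3}\rfloor$, and put $A=\mathbb E[LL^\top]$.

Consider the principal submatrix of $A$ on the indices $2,\dots,m+1$. It is tridiagonal, and its diagonal entries lie between $a+b-2m$ and $a+b$. For a Gamma variable $\gamma$ of shape $s\ge1$, Hölder's inequality gives
$$\mathbb E\sqrt\gamma\ge\frac{(\mathbb E\gamma)^{3/2}}{(\mathbb E\gamma^2)^{1/2}}=\frac{s}{\sqrt{s+1}}\ge\sqrt{s-1}.$$
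Hence, for $2\le j\le m$,
$$A_{j,j+1}=\mathbb EL_{jj}\cdot\mathbb EL_{j+1,j}\ge\sqrt{(a-m-1)(b-m-1)}\ge\Big(1-\frac{m+1}{a}\Big)\sqrt{ab}.$$

Let $\mathbf v$ be the unit vector supported on these indices with $v_{j+1}$ proportional to $\sin(\pi j/(m+1))$. Its entries are nonnegative, and $\sum_jv_jv_{j+1}=\cos(\pi/(m+1))$. The off-diagonal terms of $\mathbf v^\top A\mathbf v$ therefore contribute at least
$$2\cos\Big(\frac{\pi}{m+1}\Big)\Big(1-\frac{m+1}a\Big)\sqrt{ab}\ \ge\ \big(2-14a^{-2/3}\big)\sqrt{ab}.$$
Here we used $\cos x\ge1-x^2/2$ and $a^{1/3}\le m+1\le2a^{1/3}$. Since $2m\le2a^{-2/3}\sqrt{ab}$, we obtain
$$\mathbb E\lambda_1\ge\mathbf v^\top A\mathbf v\ge a+b+\big(2-16a^{-2/3}\big)\sqrt{ab}.$$
Setting $u_j=(-1)^jv_j$ reverses the sign of the off-diagonal terms, so
$$\mathbb E\lambda_a\le\mathbf u^\top A\mathbf u\le a+b-\big(2-14a^{-2/3}\big)\sqrt{ab}.\qquad\square$$

Both bounds of Theorem 4.3 are thus attained up to $o(\sqrt{kV})$ as $\min(k,V)\to\infty$, with $k<V$ in the case of insertions. The ratio $k/V$ need not converge or stay bounded away from zero.

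## 6 Limits on Every Strategy

Theorem 4.1 trades the coefficient of $V$ against the coefficient of $k$. The example shows that the whole trade-off is optimal, even for strategies that know $k$ and have unlimited running time.

**Corollary 6.1.** *Let $\alpha,\beta$ be real numbers. For identity loss matrices, the following are equivalent.*

1. *There is a constant $C$ such that, for every $n$, every budget $B$ and every $k$, some strategy loses at most $\alpha V(B)+\beta k+C$ on all words of $B^{+k}$.*
2. *$\alpha>1$, $\beta>1$ and $(\alpha-1)(\beta-1)\ge1$.*

*Proof.* Statement 2 implies statement 1 by Theorem 4.1 with $\theta=\alpha-1$.

Conversely, statement 1 gives $V(P_d^{+k})\le\alpha d+\beta k+C+1$. Fix $x>0$, take $k=\lfloor x^2d\rfloor$, and let $d\to\infty$. Theorem 5.1 yields
$$\frac{\alpha-1}{x}+(\beta-1)x\ge2.$$
Letting $x$ tend to $0$ and to $\infty$ shows that $\alpha,\beta>1$. Minimizing over $x$ gives the product condition. $\square$

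The example uses at least as many actions as its value. However, any constant below $2$ already fails for a fixed number of actions and arbitrarily large values.

**Corollary 6.2.** *Let $M$ be the $n\times n$ identity with $n\ge23$. For all integers $m\ge1$ and $h\ge n-1$, there is a budget $B$ of value $V=mn$ such that, with $k=mh$,*
$$V(B^{+k})\ge V+k+\big(2-16n^{-2/3}\big)\sqrt{kV}.$$

*Proof.* Let $B$ forbid the subsequence consisting of $m$ copies of $1\cdots n$, one after another. Its value is $mn$. Cut the Poisson sequence into $m$ successive blocks, ending each block as soon as it leaves $P_n^{+h}$.

Apart from its last letter, each block can be made to avoid $1\cdots n$ by at most $h$ deletions. Make all these deletions. By induction on $j$, the $j$th copy of the pattern cannot be completed before the last letter of block $j$. So the playout of $B^{+k}$ lasts at least until the end of block $m$, and
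$$V(B^{+k})\ge m\,V(P_n^{+h}).$$
Now apply Theorem 5.1, noting that $\min(h+1,n)=n$ and $2-16n^{-2/3}\ge0$. $\square$

## 7 Open problem

The constant $2$ is optimal when the number of actions is unrestricted, and Corollary 6.2 comes within $O(n^{-2/3})$ of it using $n$ actions. Our arguments do not identify the constant for any fixed $n\ge2$. With few actions a long forbidden pattern must repeat letters, and the waiting times in Lemma 5.1 are no longer independent. This leaves the following question: **For a fixed number of actions, starting with two, which budgets are most sensitive to $k$ edits?**

## Footnotes

¹ Recurrence (5) counts the cumulative departures from $k+1$ stores in tandem over $d$ time slots. For nonnegative integer inputs, Section 5 of [8] identifies $S(k,d)$ with the length $\nu_a$ of row $a=k+1$ of the Robinson–Schensted–Knuth shape $\nu$ of the input array. (The stores are listed in reverse order, which is immaterial for identically distributed independent inputs.) For independent geometric inputs with ratio $z$, the numbers $h_i=\nu_i+a-i$ have probability proportional to $\prod_{i<j}(h_i-h_j)^2\prod_i\binom{h_i+b-a}{h_i}z^{h_i}$ [12, Section 2]. Multiplying the inputs and the $h_i$ by $1-z$ and letting $z\to1$ gives exponential inputs and the stated density.

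## References

[1] J. Abernethy and M. K. Warmuth. Repeated games against budgeted adversaries. In *Advances in Neural Information Processing Systems 23*, 2010.

[2] J. Abernethy, M. K. Warmuth, and J. Yellin. Optimal strategies from random walks. In *Conference on Learning Theory*, 2008.

[3] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *Symposium on Theory of Computing*, 2021.

[4] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36, 1999.

[5] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Conference on Learning Theory*, 2009.

[6] P. J. Burke. The output of a queuing system. *Operations Research*, 4, 1956.

[7] N. Cesa-Bianchi, Y. Freund, D. P. Helmbold, and M. K. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 25, 1996.

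[8] M. Draief, J. Mairesse, and N. O'Connell. Queues, stores, and tableaux. *Journal of Applied Probability*, 42, 2005. arXiv:0707.4104.

[9] I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *Journal of Mathematical Physics*, 43, 2002.

[10] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In *Conference on Learning Theory*, 2023. arXiv:2302.13849.

[11] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

[12] K. Johansson. Shape fluctuations and random matrices. *Communications in Mathematical Physics*, 209, 2000.

[13] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

[14] M. Ledoux and B. Rider. Small deviations for beta ensembles. *Electronic Journal of Probability*, 15, 2010.

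[15] H. Rost. Non-equilibrium behaviour of a many particle process: density profile and local equilibria. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 58, 1981.
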